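\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,sectsty,tikz}
\usepackage[bookmarks]{hyperref}
\usetikzlibrary{automata}
\allsectionsfont{\centering}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{A short proof of the upper bound on automatic structure functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Kjos-Hanssen's asymptotic upper bound on the structure function $h_x$ for nondeterministic automatic complexity.
The proof gives more: for a fixed alphabet and a fixed $p>0$, we have $h_x([pn])=o(n)$ uniformly over words $x$ of length $n$.
\end{abstract}

\section{Introduction}
The automatic complexity of a word, due to Shallit and Wang \cite{SW}, is the number of states that a deterministic finite automaton needs in order to accept that word and no other of the same length.
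In the nondeterministic version of Hyde and Kjos-Hanssen \cite{HK}, the word must label the only accepting path of its length.
Hyde showed that $\lfloor n/2\rfloor+1$ states then suffice for every word of length $n$ (see \cite{HK}), and almost all binary words need $(\frac12-o(1))n$ states \cite{Incompressibility}.

Kjos-Hanssen \cite{KH} studied how many other words must be accepted when fewer states are available.
This trade-off is recorded by an analogue of Kolmogorov's structure function \cite{VV}.
Throughout, $\Sigma$ is a fixed alphabet of $b\ge 2$ letters.
A nondeterministic finite automaton (NFA) has one initial state and no $\epsilon$-transitions.

\begin{df}[Vereshchagin; see \cite{KH}]
Let $x\in\Sigma^n$.
Write $S_x$ for the set of pairs of integers $(q,m)$ such that some $q$-state NFA accepts $x$ and accepts at most $b^m$ words of length $n$.
The \emph{structure function} of $x$ and its \emph{dual} are
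\[
	h_x(q)=\min\{m:(q,m)\in S_x\},\qquad h^*_x(m)=\min\{q:(q,m)\in S_x\},
\]
for $q\ge 1$ and $m\ge 0$.
\end{df}

The main theorem of \cite{KH} says that for binary words, $h_x(q)/n$ is asymptotically at most an explicit function $\psi(p)$ when $q$ is the integer nearest to $pn$.
We prove this by showing that for each fixed $p>0$ the ratio tends to $0$ (Theorem \ref{main}).
The proof consists of one construction and uses no earlier results.

\paragraph{History of the bound.}
The proof in \cite{KH}, the only earlier one known to us, counts accepting paths in Hyde's automata, the \emph{Kayleigh graphs}.
It bounds their number by a triple sum of products of binomial coefficients, passes to entropies, and maximizes over three parameters.
A second automaton handles small $p$.
It was noted in \cite{FewPaths} that the bound therefore holds when accepting paths are counted instead of accepted words. The same is true of our proof.

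The ingredients of our construction have precedents.
Cutting an object into blocks so short that most of them must repeat is a classical device in circuit synthesis and data compression; see Lupanov \cite{Lupanov} and Ziv and Lempel \cite{ZL}.
\v{S}ed\'y and Hol\'ik \cite{SH} shrink an NFA by letting similar parts share one copy, with a register to remember the context.
We have no register, and instead limit the number of occurrences that share a copy.

\section{Basic properties}
Since unreachable states may be added to an NFA, $h_x$ is nonincreasing.
An NFA that accepts $x$ accepts at least one word of length $n$, and one state suffices to accept all $b^n$ of them. Hence
\begin{equation}\label{range}
	0\le h_x(q)\le n.
\end{equation}
No NFA has zero states, so $h_x(0)$ is a matter of convention.
We set $h_x(0)=n$. This preserves \eqref{range} and agrees with \cite{KH}, where the envelope $\tilde h$ defined below takes values in $[0,1]$.

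The next definition and remark are needed only to state the bound in its original form.

\begin{df}
Let $\mathcal H(t)=-t\log_2t-(1-t)\log_2(1-t)$ be the binary entropy function on $[0,1]$, where $0\log_20=0$, and let
\[
	\alpha=2\log_2(2+\sqrt3)\approx 3.79994.
\]
\end{df}

\begin{rem}
Two further expressions for $\alpha$ appear in \cite{KH}.
To check them, let $\beta=\frac12-\frac{\sqrt3}{4}$.
Then $\log_2\beta=-2-\alpha/2$ and $\log_2(1-\beta)=-2+\alpha/2$, so
\[
	\mathcal H'(\beta)=\log_2\frac{1-\beta}{\beta}=\alpha
	\qquad\text{and}\qquad
	\frac4{\sqrt3}\bigl(2-\mathcal H(\beta)\bigr)=\frac4{\sqrt3}(1-2\beta)\frac\alpha2=\alpha.
\]
\end{rem}

\section{Upper bounds on the automatic structure function}
\begin{df}[Kjos-Hanssen \cite{KH}]
Let $[\cdot]$ denote rounding to the nearest integer.
For $0\le p\le\frac12$ and $0\le a\le 1$, the \emph{asymptotic upper envelopes} of $h$ and $h^*$ are
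\[
	\tilde h(p)=\limsup_{n\to\infty}\max_{x\in\Sigma^n}\frac{h_x([pn])}{n},\qquad
	\widetilde{h^*}(a)=\limsup_{n\to\infty}\max_{x\in\Sigma^n}\frac{h^*_x([an])}{n}.
\]
\end{df}

\begin{thm}[Main Theorem]\label{main}
For every fixed alphabet size $b\ge 2$,
\[
	\tilde h(p)=0\qquad\text{for all }0<p\le\tfrac12.
\]
In particular, for $b=2$ the bound of \cite{KH} holds on all of $[0,\frac12]$:
\[
	\tilde h(p)\le\psi(p):=
	\begin{cases}
		1-p, & 0\le p\le\frac1{\alpha-1},\\
		2-\alpha p, & \frac1{\alpha-1}\le p\le\frac{\sqrt3}4,\\
		\mathcal H(\frac12-p), & \frac{\sqrt3}4\le p\le\frac12.
	\end{cases}
\]
\end{thm}

The idea is to cut $x$ into blocks of length $\ell$ and to let equal blocks share their states, $k$ blocks at a time.
This divides the number of states by about $k$, and it costs one choice among at most $k$ transitions every $\ell$ steps.
As $\ell$ can be large independently of $k$, the cost per letter can be made as small as we like.
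Figure \ref{chains} shows an example.

\begin{figure}[h]
\centering
\begin{tikzpicture}[shorten >=1pt,x=1.05cm,initial text={},
	every state/.style={minimum size=4mm,inner sep=0pt}]
	\node[state,initial] (s0) at (0,0) {};
	\foreach \j in {1,...,9} {\node[state] (s\j) at (\j,0) {};}
	\node[state,accepting] (s10) at (10,0) {};
	\path[->]
		(s0) edge node[below] {0} (s1)
		(s1) edge node[below] {0} (s2)
		(s3) edge node[below] {1} (s4)
		(s4) edge node[below] {1} (s5)
		(s6) edge node[below] {0} (s7)
		(s7) edge node[below] {0} (s8)
		(s9) edge node[below] {0} (s10);
	\path[->,dashed]
		(s2) edge node[below] {1} (s3)
		(s5) edge node[below] {0} (s6)
		(s8) edge node[below] {1} (s9)
		(s5) edge[bend right=35] node[above] {0} (s0)
		(s8) edge[bend right=55] node[above] {1} (s6);
	\node at (1,-0.9) {$C_1=C_3$};
	\node at (4,-0.9) {$C_2=C_4$};
	\node at (7,-0.9) {$C_5=C_6$};
	\node at (9.5,-0.9) {$C_7$};
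\end{tikzpicture}
\caption{The automaton of Lemma \ref{share} for $x=001\,110\,001\,110\,001\,001\,0$, with $\ell=3$, $k=2$ and groups $\{1,3\}$, $\{2,4\}$, $\{5,6\}$. Links are dashed.}
\label{chains}
\end{figure}

\section{Proof of Theorem \ref{main}}
\begin{lem}\label{share}
Let $x\in\Sigma^n$ and let $k,\ell$ be positive integers.
Then $x$ is accepted by an NFA that has at most $n/k+\ell(b^\ell+1)$ states and at most $k^{n/\ell}$ accepting paths of length $n$.
\end{lem}
\begin{proof}
Write $x=w_1\cdots w_r u$, where each block $w_i$ has length $\ell$ and $\abs u<\ell$.
For each $w\in\Sigma^\ell$, split the set $\{i:w_i=w\}$ into \emph{groups} of size $k$, with at most one smaller group left over.
In total there are at most $r/k+b^\ell$ groups.

Give each group its own \emph{chain}: a directed path on $\ell$ new states, whose transitions spell the first $\ell-1$ letters of the group's common block.
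For $1\le i\le r$, let $C_i$ be the chain of the group containing $i$.
Let $C_{r+1}$ be one further chain, on $\abs u+1$ new states, that spells $u$.
For $1\le i\le r$, add a \emph{link}: a transition from the last state of $C_i$ to the first state of $C_{i+1}$, labeled by the last letter of $w_i$.
The initial state is the first state of $C_1$, and the accepting state is the last state of $C_{r+1}$.

This NFA accepts $x$ by running through $C_1,\dots,C_{r+1}$ in turn.
Its number of states is at most
\[
	\ell\left(\frac rk+b^\ell\right)+\ell\le\frac nk+\ell(b^\ell+1).
\]

The last state of a group's chain has at most $k$ outgoing transitions, since each member of the group contributes one link.
Every other state has at most one outgoing transition.
Links lead only to first states of chains, each group's chain has exactly $\ell$ states, and no link leaves $C_{r+1}$.
So a path of length $n$ from the initial state can have a choice only at steps $\ell,2\ell,\dots,r\ell$.
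There are therefore at most $k^r\le k^{n/\ell}$ such paths.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $p>0$, and fix integers $k>1/p$ and $\ell\ge1$.
For all large $n$ we have
\begin{equation}\label{budget}
	\frac nk+\ell(b^\ell+1)\le[pn].
\end{equation}
Distinct accepted words have distinct accepting paths, so whenever \eqref{budget} holds, Lemma \ref{share} gives
\begin{equation}\label{finite}
	\max_{x\in\Sigma^n}h_x([pn])\le\left\lceil\frac n\ell\log_bk\right\rceil.
\end{equation}
Hence $0\le\tilde h(p)\le(\log_bk)/\ell$.
As $\ell$ was arbitrary, $\tilde h(p)=0$.

Since $\alpha<4$, all three pieces of $\psi$ are nonnegative, and so $\tilde h(p)\le\psi(p)$ for $0<p\le\frac12$.
Finally, $\tilde h(0)\le1=\psi(0)$ by \eqref{range}.
\end{proof}

\begin{rem}
For fixed $b$, $p>0$ and $k>1/p$, inequality \eqref{budget} also holds for large $n$ when $\ell=\lfloor\frac12\log_bn\rfloor$.
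Then \eqref{finite} gives the rate
\[
	\max_{x\in\Sigma^n}h_x([pn])=O(n/\log n).
\]
The dual envelope vanishes away from $0$ as well.
Given $a>0$ and any $k$, choose $\ell$ with $(\log_bk)/\ell<a$.
Lemma \ref{share} gives $\widetilde{h^*}(a)\le1/k$, and so $\widetilde{h^*}(a)=0$.
\end{rem}

\begin{rem}
On numerical evidence, it was suggested in \cite{KH} that the bounds there are nearly sharp.
By Theorem \ref{main}, $\psi$ is not asymptotically sharp at any $p$ with $0<p<\frac12$.
We claim no improvement for short words, where the term $\ell(b^\ell+1)$ is significant.
\end{rem}

\end{document}
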